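# A Two-Thirds Power Law for Algorithm Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bashir et al. define the capacity of a learning algorithm as the largest mutual information between an i.i.d. dataset and the model trained on it, and bound it by a divergence between posterior and prior. We determine how far this bound can be improved with a prior that does not depend on the data distribution. Applied to an ensemble of $r$ models, it converges to the capacity per model. For $\ell$-bit datasets and $m$-bit models, its total excess is $O(\min\{mr,(\ell mr)^{2/3}\})$, even when the training sets are a random split of adversarial data. We construct algorithms that attain this excess against every prior, for ensembles up to a size exponential in $m$. In that range, $\Theta(\ell^2m^2/\epsilon^3)$ models are necessary and sufficient to bound capacity within $\epsilon$.

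**Keywords:** algorithm capacity, mutual information, priors, de Finetti theorems

## 1 INTRODUCTION

A learning algorithm can memorize only as much of its data as it transfers to its model. Bashir et al. [4] build an account of overfitting and underfitting on this observation. They measure an algorithm by its *capacity*, the mutual information between dataset and model maximized over data distributions, and compare it with the complexity of the data. The same mutual information controls generalization error [5,19].

Using this account requires good upper bounds on capacity. The logarithm of the VC dimension, proposed in [4, Theorem 6], is not one: an algorithm that returns the indicator function of its only example has VC dimension one and arbitrarily large capacity. The divergence bound of [4, Theorem 5] is valid, but its prior depends on the unknown data distribution. One can substitute a fixed prior, as in PAC-Bayesian analysis [14], and ask how much is lost.

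For a single model, the loss can be large. Distribution-dependent and distribution-independent priors lead to inequivalent notions of stability [15]. Similarly, dropping independence between the inputs of a multiple access channel can increase its capacity arbitrarily [18]. For an ensemble of models, universal coding [11] makes the loss per model vanish, but its guarantee requires more models than there are hypotheses. We know of no earlier determination of the rate between these extremes.

This paper makes two contributions.

1. We construct algorithms for which every prior on $r$ models overstates their total capacity by $\Omega(\min\{mr,(\ell mr)^{2/3}\})$, where datasets have $\ell$ bits and models have $m$ bits.
2. We prove a matching upper bound for all algorithms. It also identifies algorithm capacity as the limiting Shannon capacity, per model, of a channel that shuffles its data before training.

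Section 2 states the lower bound, whose full proof is in the Appendix. Section 3 introduces the shuffling channel, and Section 4 proves the upper bound.

### 1.1 Algorithms, Datasets, and Ensembles

Following [4], an algorithm $\mathcal A$ is a stochastic map from datasets $d\in\mathcal Z^n$ to hypotheses in $\mathcal G$. Write $W_d$ for its output distribution on $d$. It has **size** $(\ell,m)$ if $|\mathcal Z|^n\le2^\ell$ and $|\mathcal G|\le2^m$. We assume $7\le m\le\ell$ throughout and measure information in nats. The capacity is
$$C_{\mathcal A}=\sup_{\mathcal D}I(G;D),\qquad D\sim\mathcal D^n,\quad G\sim W_D .$$
The examples are i.i.d., as in [4, Section 1.1]. Allowing arbitrary joint distributions would give the ordinary Shannon capacity of $W$.

An **ensemble** $\mathbf G=(G_1,\dots,G_r)$ comes from independent runs on datasets $\mathbf d=(d_1,\dots,d_r)$. Its distribution is $W_{\mathbf d}=W_{d_1}\otimes\dots\otimes W_{d_r}$.

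We use three standard facts [17]:
$$\mathbb E\,\mathrm{KL}(W_D\|Q)=I(G;D)+\mathrm{KL}(P_G\|Q),\tag{1}$$
$$\mathbb E_P\,\phi\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Q\,e^{\phi},\tag{2}$$
$$\mathrm{KL}(P\|Q)\le\ln\sum_y P(y)^2/Q(y).\tag{3}$$

## 2 LIMITS OF DIVERGENCE BOUNDS

A prior on whole ensembles may correlate the models, and so adapt to the distribution behind them. We allow the best such prior.

**Definition 1 (Ensemble Divergence Bound).**
$$K_r(\mathcal A)=\inf_Q\ \sup_{\mathcal D}\ \mathbb E_{\mathbf D\sim\mathcal D^{nr}}\,\mathrm{KL}(W_{\mathbf D}\|Q),$$
where $Q$ ranges over all distributions on $\mathcal G^r$.

By (1), $C_{\mathcal A}\le K_r/r$ for every $r$. Our main result limits the accuracy of this bound.

**Theorem 1 (Lower Bound for Every Prior).** *There is an absolute constant $c>0$ such that, whenever $r\ge1$ and $\ell r\le2^{cm}$, some algorithm of size $(\ell,m)$ with $n=2$ satisfies*
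$$K_r(\mathcal A)\ \ge\ rC_{\mathcal A}+c\min\{mr,\ (\ell mr)^{2/3}\}.$$

*Proof sketch:* Each example names a codeword in $\{\pm1\}^v$. The algorithm copies a small part of each example into its model. It also transmits a payload, with less noise when the two codewords are positively correlated. A data distribution can create correlation by biasing its codewords, but this lowers the entropy of the copied parts. We balance the two effects so that no single distribution gains much.

Now bias the codewords toward a random hidden vector. Examples of $\Theta(\ell)$ bits can produce a normalized correlation of order $\ell/\sqrt v$, worth $m\ell/\sqrt v$ nats per model. The copied parts keep nearly all their entropy until the ensemble reveals the hidden vector, which happens only after the total gain reaches order $v$. Solving $rm\ell/\sqrt v\approx v$ gives $v\approx(\ell mr)^{2/3}$. ∎

Some restriction on $r$ is necessary, since universal coding gives $K_r\le rC_{\mathcal A}+O(|\mathcal G|\ln(r+1))$ [11]. Two examples are also necessary, as Theorem 2 will show.

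The construction borrows several ideas. Leditzky et al. [12] let the outcome of a game control the noise in a channel. Selecting a codeword according to its likelihood comes from channel synthesis [7]. Our use of hypercontractivity follows communication lower bounds such as [8]. A similar relation between message length, correlation, and the number of hidden bits governs the complexity of free games [1,9].

## 3 SHUFFLED CAPACITY

Bashir et al. interpret algorithm capacity as the capacity of a channel. Theorem 1 with $r=1$, together with Theorem 2 below, shows that the Shannon capacity of $W$ can exceed $C_{\mathcal A}$ by $\Omega(m)$. The interpretation is recovered if the sender chooses the examples but not how they are grouped.

**Definition 2 (Shuffled Capacity).** The shuffling channel receives $nr$ examples, applies a uniformly random permutation $\Pi$, cuts the result into $r$ datasets, and outputs $\Pi$ and the trained ensemble. Its Shannon capacity is the **shuffled capacity** $C^{\mathrm{sh}}_r(\mathcal A)$.

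Call a distribution on $\mathcal Z^{nr}$ *exchangeable* if it is invariant under permutations of the examples.

**Theorem 2 (Shuffled Capacity as a Divergence Bound).** *$C_r^{\mathrm{sh}}$ is the maximum of $I(\mathbf G;\mathbf D)$ over exchangeable $\mathbf D$. A single prior $Q$ satisfies $\mathbb E\,\mathrm{KL}(W_{\mathbf D}\|Q)\le C_r^{\mathrm{sh}}$ for all exchangeable $\mathbf D$. Hence*
$$rC_{\mathcal A}\le K_r\le C_r^{\mathrm{sh}},$$
*with equality throughout when $n=1$.*

*Proof.* For a channel input $X$, put $\mathbf D=\Pi X$, which is exchangeable. Mutual information is concave in the input distribution, so
$$I(X;\Pi,\mathbf G)=I(\mathbf D;\mathbf G\mid\Pi)\le I(\mathbf D;\mathbf G).$$
Equality holds when $X$ is exchangeable. This proves the first claim.

The saddle-point theorem [17, Chapter 5] states that if an input distribution maximizes mutual information over a convex set, then its output distribution $Q$ makes $\mathbb E\,\mathrm{KL}(W_{\mathbf D}\|Q)$ at most that maximum throughout the set. The exchangeable distributions form a compact convex set containing every $\mathcal D^{nr}$. This proves the second claim and the inequalities.

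Finally, $I(\mathbf G;\mathbf D)\le\sum_iI(G_i;D_i)$. When $n=1$, each term is at most $C_{\mathcal A}$. ∎

In particular, the prior works for a random split of any fixed collection of examples.

## 4 ALGORITHM CAPACITY BOUNDS

### 4.1 A Continuity Bound

Write $I(\nu)$ for $I(G;D)$ when $D\sim\nu$, and $\nu W$ for the resulting distribution of $G$.

**Lemma 1 (Continuity of Information).** *For all distributions $\nu,\pi$ on datasets,*
$$I(\nu)\le I(\pi)+m\sqrt{2\,\mathrm{KL}(\nu\|\pi)}.$$

*Proof.* Assume the divergence is finite. For $0<t<1$, let $\pi_t=(1-t)\pi+t\nu$ and $\phi_t(d)=\mathrm{KL}(W_d\|\pi_tW)\ge0$. By (3),
$$\mathbb E_{\pi_t}e^{\phi_t}\le\sum_g\frac{\sum_d\pi_t(d)W_d(g)^2}{(\pi_tW)(g)}\le2^m .$$
Thus $\Pr[\phi_t>m\ln2+y]\le e^{-y}$, which gives $\mathbb E_{\pi_t}\phi_t^2\le(m\ln2+2)^2\le m^2$.

Differentiate, discard negative terms, and apply Cauchy–Schwarz:
$$\frac{d}{dt}I(\pi_t)=\sum_d(\nu(d)-\pi(d))\phi_t(d)\le m\Big(\sum_{\nu>\pi}\frac{(\nu-\pi)^2}{\pi_t}\Big)^{1/2}.$$
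The sum in parentheses integrates over $t$ to $\sum_{\nu>\pi}(\nu-\pi)\ln(\nu/\pi)$. This is at most $2\,\mathrm{KL}(\nu\|\pi)$, because $(y-1)\ln y\le2(y\ln y-y+1)$ for $y\ge1$, and the right side is nonnegative for all $y\ge0$. Jensen's inequality finishes the proof. ∎

### 4.2 A Matching Upper Bound

We condition on a few datasets to make the examples in each remaining dataset nearly independent. This is correlation rounding [3], as used in information-theoretic de Finetti theorems [6].

**Theorem 3 (Shuffled Capacity Upper Bound).** *For every $n$ and $r$, every algorithm of size $(\ell,m)$ satisfies*
$$C_r^{\mathrm{sh}}(\mathcal A)\le rC_{\mathcal A}+3\min\{mr,\ (\ell mr)^{2/3}\}.$$

*Proof.* If $r\le\ell^2/m$, the minimum is $mr$ and the claim follows from $I(\mathbf G;\mathbf D)\le H(\mathbf G)$. Otherwise let $a=\lceil(m^2r^2/\ell)^{1/3}\rceil$, which is at most $r$.

Let $Z_1,\dots,Z_{nr}$ be exchangeable. The entropies $\eta_i=H(Z_{i+1}\mid Z_1,\dots,Z_i)$ are nonnegative and nonincreasing, and $n\eta_0\le\ell$. Therefore some $j\in\{0,\dots,a-1\}$ satisfies
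$$n(\eta_{jn}-\eta_{jn+n-1})\le\ell/a .$$

Put $Y=(D_1,\dots,D_j)$. Given $Y$, all remaining datasets have the same distribution $\nu_Y$, and all their examples have the same distribution $\pi_Y$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\nu_Y\|\pi_Y^n)=\sum_{i=0}^{n-1}(\eta_{jn}-\eta_{jn+i})\le\ell/a .$$
The runs use independent randomness, and $I(\pi_Y^n)\le C_{\mathcal A}$. Lemma 1 and Jensen's inequality now give
$$
\begin{aligned}
I(\mathbf G;\mathbf D)&\le H(Y)+\sum_{i>j}I(G_i;D_i\mid Y)\\
&\le(a-1)\ell+rC_{\mathcal A}+rm\sqrt{2\ell/a}\\
&\le rC_{\mathcal A}+(1+\sqrt2)(\ell mr)^{2/3}.
\end{aligned}
$$
Theorem 2 completes the proof. ∎

**Corollary 1 (Ensemble Size for a Given Accuracy).** *If $r\ge27\ell^2m^2/\epsilon^3$, then $K_r/r$ and $C_r^{\mathrm{sh}}/r$ lie in $[C_{\mathcal A},C_{\mathcal A}+\epsilon]$ for every algorithm of size $(\ell,m)$. If $\epsilon<cm$, $\ell r\le2^{cm}$, and $r<c^3\ell^2m^2/\epsilon^3$, then both exceed $C_{\mathcal A}+\epsilon$ for some such algorithm.*

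**Note:** Correlation rounding also produces an exponent of $2/3$ in the mean-field approximation for Ising models [10]. There, a different method improves the exponent of the number of spins to $1/2$ [2]. Theorem 1 rules out a corresponding improvement for algorithm capacity.

## 5 CONCLUSION

The divergence bound on capacity becomes exact in the limit of large ensembles, with no knowledge of the data distribution. Polynomially many models suffice, and the worst-case error per model is $\Theta(\min\{m,(\ell^2m^2/r)^{1/3}\})$ throughout the range $\ell r\le2^{cm}$. The same rate governs how much more than $C_{\mathcal A}$ per model an adversary can transmit through shuffled training data.

Our extremal algorithms are synthetic, randomized, and designed for a given ensemble size. Whether commonly used algorithms converge faster remains open.

## APPENDIX: Supplementary Proofs

**Theorem 1 (Lower Bound for Every Prior).** *There is an absolute constant $c>0$ such that, whenever $r\ge1$ and $\ell r\le2^{cm}$, some algorithm of size $(\ell,m)$ with $n=2$ satisfies $K_r\ge rC_{\mathcal A}+c\min\{mr,(\ell mr)^{2/3}\}$.*

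### A.1 Parameters

Set
$$k=\lfloor m/50\rfloor,\qquad J=\lfloor\ell/m\rfloor,\qquad h_0=2000\max\{Jk,(rJk^2)^{1/3}\},$$
$$v_0=\lceil h_0^2/J\rceil,\qquad v=Jv_0,\qquad h=\sqrt v,\qquad \delta=Jk/h,\qquad\beta=\sqrt{k/(10v_0)}.$$
Then $h_0\le h\le2h_0$, and
$$\delta\le\frac1{2000},\qquad rk\delta\le\frac{h^2}{2000^3},\qquad\beta^2=\frac{\delta}{10h}.\tag{4}$$

Since $7\le m\le\ell r\le2^{cm}$, a sufficiently small $c$ makes $k$ larger than any prescribed constant and ensures $h\le2^{k/20}$. We use both facts without further mention. Implicit constants are absolute, and $o(1)$ refers to $k\to\infty$. Densities are taken relative to uniform distributions, and $\mathrm{KL}(P)$ denotes divergence from uniform.

### A.2 A Bounded Correlation Test

For $y,y'\in\{\pm1\}^v$, define $F$ from a Riesz product and let $T$ be its nonlinear part:
$$F(y,y')=\operatorname{Im}\prod_{i=1}^v\Big(1+\frac{\sqrt{-1}\,y_iy_i'}h\Big),\qquad T(y,y')=F(y,y')-\frac{\langle y,y'\rangle}h .$$
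Both are symmetric. Also $|F|\le(1+1/v)^{v/2}<2$ and $|T|\le2h$. We extend them bilinearly to measures.

**Lemma 2 (Small Nonlinear Part).** *If distributions $P,Q$ on $\{\pm1\}^v$ have densities $p,q\le2^\Delta$, where $1\le\Delta\le h$, then $|T(P,Q)|\le e^2(\Delta/h)^3$.*

*Proof.* Expanding the product gives
$$|T(P,Q)|\le\sum_{|\alpha|\ge3}h^{-|\alpha|}|\hat p(\alpha)\hat q(\alpha)|\le\Big(\frac\Delta h\Big)^3\sum_{\alpha\subseteq[v]}\Delta^{-|\alpha|}|\hat p(\alpha)\hat q(\alpha)|.$$
The hypercontractive inequality [16, Chapter 9] states that $\sum_\alpha\sigma^{|\alpha|}\hat p(\alpha)^2\le\|p\|_{1+\sigma}^2$ for $0\le\sigma\le1$. At $\sigma=1/\Delta$, the right side is at most $2^{2\Delta\sigma}\le e^2$. The same holds for $q$, and Cauchy–Schwarz gives the claim. ∎

### A.3 The Codebook

Let $\mathcal S=\{0,1\}^{14k}$ and $\mathcal B=\{0,1\}^{7k}$. A *key* is a tuple $u=(s,b_1,\dots,b_J)\in\mathcal S\times\mathcal B^J$, and $s$ is its *seed*. A *codebook* consists of maps $\psi_j:\mathcal S\times\mathcal B\to\{\pm1\}^{v_0}$ for $1\le j\le J$. It assigns to $u$ the codeword
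$$\psi(u)=(\psi_1(s,b_1),\dots,\psi_J(s,b_J))\in\{\pm1\}^v .$$
We evaluate $F$ and $T$ on keys, and on measures over keys, through $\psi$.

For a nonnegative measure $P$ on keys, let $|P|$ be its mass, $P_0$ its marginal on $s$, and $P_j$ its marginal on $(s,b_j)$. Put $\mu(P)=\sum_uP(u)\psi(u)$, so that
$$F(P,P)=\|\mu(P)\|^2/h+T(P,P).\tag{5}$$
Call $P$ *flat* if $|P|\le1$ and $P_0(s)\le2^{2k}/|\mathcal S|$ for all $s$.

**Lemma 3 (Existence of a Codebook).** *Some codebook has the following properties.*

**(a)** *Every flat $P$ satisfies $|T(P,P)|\le\delta/100$.*

**(b)** *If $P$ is a distribution and $P^\flat\le P$ is flat, then $\|\mu(P^\flat)\|^2\le16\sum_{j=1}^J(\mathrm{KL}(P_j)+1)$.*

**(c)** *For each $j$ and $x\in\{\pm1\}^{v_0}$, there is a distribution $P_j^x$ on $\mathcal S\times\mathcal B$ with uniform seed, under which coordinate $i$ of $\psi_j$ has mean $\beta x_i+O(2^{-k/2})$. For all $x,x'$, the densities satisfy*
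$$\mathbb E_{s,b}\big[p_j^x\,p_j^{x'}\big]\le\exp\big(\beta^2\langle x,x'\rangle+O(2^{-k/2})\big),$$
*where the expectation is over uniform $(s,b)$.*

*Proof.* Choose all values $\psi_j(s,b)$ independently and uniformly. Below we impose $\exp(O(h^8))$ requirements. By Hoeffding's inequality, each fails with probability at most $2\exp(-2^{k-1})$. Since $h^8\le2^{2k/5}$, some codebook meets them all.

**(a)** We first use sparse approximation, as in [13]. For every distribution $Q$ on $\{\pm1\}^v$, sampling and a union bound give an empirical distribution $\hat Q$ of $O(h^6)$ points with
$$\|T(\cdot,Q)-T(\cdot,\hat Q)\|_\infty\le1/h.$$
There are $\exp(O(h^8))$ functions of the form $\phi=\pm T(\cdot,\hat Q)$, and this family does not depend on the codebook.

Let $\Delta=11Jk$. For each $\phi$, let $V_\phi$ consist of $2^{v-\Delta}$ points where $\phi$ is largest. Call a seed *bad for $\phi$* if some key with that seed has its codeword in $V_\phi$. Seeds are bad independently, each with probability at most $2^{7Jk-\Delta}\le2^{-4k}$. We require that at most a $2^{1-4k}$ fraction be bad for each $\phi$.

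A flat $P$ then gives the bad seeds mass at most $2^{1-2k}$. For any other seed, $\phi(\psi(u))$ is at most the average of $\phi$ over $V_\phi$. Consequently, for each sign $\sigma$ and distribution $Q$, there is a distribution $P'$ of density at most $2^\Delta$ with
$$\sigma T(P,Q)\le|P|\,\sigma T(P',Q)+3/h.\tag{6}$$
Indeed, take $P'$ uniform on $V_\phi$ for $\phi=\sigma T(\cdot,\hat Q)$. Passing between $Q$ and $\hat Q$ costs at most $2/h$, and bad seeds cost at most $4h\cdot2^{1-2k}\le1/h$.

For $P\ne0$, apply (6) with $Q$ the image of $P/|P|$. Then use symmetry and apply it with $Q=P'$, obtaining $P''$. By Lemma 2 and (4),
$$\sigma T(P,P)\le|P|^2\sigma T(P'',P')+\frac6h\le e^2(11\delta)^3+\frac{6\delta}k\le\frac\delta{100}.$$

**(b)** Fix a $1/2$-net of the unit sphere of $\mathbb R^{v_0}$ with at most $5^{v_0}$ points. For $\theta$ in the net, let
$$\chi_\theta(y)=\min\{\exp(\langle\theta,y\rangle^2/4),\ 2^{10k}\}.$$
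For uniform $y$, the variable $\langle\theta,y\rangle$ is $1$-subgaussian, so $\mathbb E\chi_\theta\le\sqrt2$. For each $j$ and $\theta$, we require that $\chi_\theta(\psi_j(s,b))$ have average at most $2$ over the $2^{21k}$ pairs $(s,b)$.

The truncation is then active on at most a $2^{1-10k}$ fraction of pairs. A flat measure gives each pair at most $2^{9k}$ times its uniform mass, so these pairs have $P^\flat$-mass at most $2^{1-k}$. Using $\ln\chi_\theta\ge0$ and (2),
$$\sum_uP^\flat(u)\langle\theta,\psi_j(s,b_j)\rangle^2\le4\,\mathbb E_{P_j}\ln\chi_\theta(\psi_j)+v2^{1-k}\le4\,\mathrm{KL}(P_j)+4 .$$
Let $\mu_j$ be block $j$ of $\mu(P^\flat)$. By Cauchy–Schwarz, the left side is at least $\langle\theta,\mu_j\rangle^2$. Since $\|\mu_j\|\le2\max_\theta\langle\theta,\mu_j\rangle$, summing over $j$ proves (b).

**(c)** On $\{\pm1\}^{v_0}$, define
$$\Lambda_x(y)=\prod_i(1+\beta x_iy_i),\qquad L_x=\min\{\Lambda_x,2^k\}.$$
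For uniform $y$,
$$\mathbb E\Lambda_x=1,\qquad\mathbb E[y_i\Lambda_x]=\beta x_i,\qquad\mathbb E[\Lambda_x\Lambda_{x'}]\le e^{\beta^2\langle x,x'\rangle}.$$
Truncation has little effect, because
$$\mathbb E(\Lambda_x-L_x)\le2^{-k}\,\mathbb E\Lambda_x^2\le2^{-k}e^{k/10}\le2^{-k/2}.$$

For every $j,s,x,x',i$, we require that the averages of $L_x$, $y_iL_x$, and $L_xL_{x'}$ over the $2^{7k}$ points $\psi_j(s,b)$ be within $2^{-k}$ of their expectations. Each of these functions has a range of length at most $2^{2k}$.

Define $P_j^x$ by drawing $s$ uniformly and then $b$ with probability proportional to $L_x(\psi_j(s,b))$. Its density is $(1+O(2^{-k/2}))L_x(\psi_j(s,b))$, which gives the claimed means. It also gives
$$\mathbb E[p_j^xp_j^{x'}]\le(1+O(2^{-k/2}))\big(e^{\beta^2\langle x,x'\rangle}+2^{-k}\big).$$
This proves (c), since $e^{\beta^2\langle x,x'\rangle}\ge e^{-k/10}\ge2^{-k/2}$. ∎

### A.4 Proof of Theorem 1

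**The algorithm.** Fix a codebook from Lemma 3. An example is a pair $(u,w)$ consisting of a key and a payload $w\in\{0,1\}^k$. A *trace* of the key is a random record that equals $(s,j,b_j)$ with probability $2k/h$ for each $1\le j\le J$, and $(s,\bot)$ with the remaining probability $1-2\delta$.

On the dataset $d=((u,w),(u',w'))$, the algorithm outputs three independently generated objects:

- a trace of $u$;
- a trace of $u'$;
- the string $w\oplus N$, where the noise $N\in\{0,1\}^k$ has entropy $k\ln2-\frac k6\big(2+F(u,u')\big)$.

That entropy lies in $[0,k\ln2]$, so a suitable noise distribution exists. Fix one for each pair of keys. Datasets have at most $44Jk\le\ell$ bits, and outputs have at most $45k\le m$ bits.

Let $R$ be the distribution of two traces of independent uniform keys together with an independent uniform $k$-bit string. Adding the divergences of the three components gives
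$$\mathrm{KL}(W_d\|R)=I_0+\frac k6F(u,u'),\qquad I_0=2\ln|\mathcal S|+4\delta\ln|\mathcal B|+\frac k3.\tag{7}$$

**An upper bound on its capacity.** Consider any data distribution, and let $P$ be its marginal on keys. Obtain a flat measure $P^\flat$ by deleting the seeds with $P_0(s)>2^{2k}/|\mathcal S|$. Let $q$ be the deleted mass.

If $p$ is the density of $P_0$, then $\mathrm{KL}(P_0)=\mathbb E[p\ln p-p+1]$, whose integrand is nonnegative. Hence
$$\mathrm{KL}(P_0)\ge q(2k\ln2-1)\ge qk.$$
Also $F(P,P)\le F(P^\flat,P^\flat)+4q$. Equation (5), Lemma 3(a,b), and $16J/h\le\delta/100$ give
$$F(P,P)\le\frac{16}h\sum_{j=1}^J\mathrm{KL}(P_j)+\frac4k\mathrm{KL}(P_0)+\frac\delta{50}.\tag{8}$$

The two traces are independent because the examples are. Discarding the third output component therefore gives
$$\mathrm{KL}(P_G\|R)\ge2(1-2\delta)\,\mathrm{KL}(P_0)+\frac{4k}h\sum_{j=1}^J\mathrm{KL}(P_j).\tag{9}$$
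By (1) and (7), $I(G;D)=I_0+\frac k6F(P,P)-\mathrm{KL}(P_G\|R)$. After multiplication by $k/6$, each divergence term in (8) is at most its counterpart in (9). Thus
$$C_{\mathcal A}\le I_0+k\delta/300.\tag{10}$$

**A family of data distributions.** For $\mathbf x=(x^1,\dots,x^J)\in\{\pm1\}^v$, define $\mathcal D_{\mathbf x}$ as follows. Draw $s$ uniformly. Given $s$, draw the $b_j$ independently so that $(s,b_j)\sim P_j^{x^j}$. Draw $w$ uniformly and independently.

The resulting distribution $P$ on keys is flat. Since $\beta\ge1/h\ge2^{-k/20}$, Lemma 3(c) gives
$$\|\mu(P)\|^2/h=(1+o(1))\beta^2h=(1+o(1))\delta/10.$$
By (5) and Lemma 3(a),
$$F(P,P)\ge\delta/12.\tag{11}$$

Now draw $\mathbf x$ uniformly and train the ensemble on $2r$ examples that are i.i.d. from $\mathcal D_{\mathbf x}$. Let $\mathbf D$ and $\mathbf G$ have the resulting mixture distribution. For any prior, the supremum in Definition 1 is at least its average over $\mathbf x$. By (1), this average is at least $I(\mathbf G;\mathbf D)$. Applying (1) again with $R^r$, and using (7) and (11),
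$$K_r\ge I(\mathbf G;\mathbf D)\ge rI_0+\frac{rk\delta}{72}-\mathrm{KL}(P_{\mathbf G}\|R^r).\tag{12}$$

**The ensemble stays close to the reference distribution.** Condition on the indices shown by the $2r$ traces. These have the same distribution under $P_{\mathbf G}$ and $R^r$. The noisy payloads and the seeds of traces showing $\bot$ are uniform and independent of all other output components, so they contribute no divergence.

The traces showing index $j$ have a joint distribution that depends on $\mathbf x$ only through $x^j$. The groups for different indices are therefore independent, and their divergences add. If group $j$ contains $t$ traces, then (3) and Lemma 3(c) bound its divergence by
$$\ln\mathbb E_{x,x'}\big(\mathbb E[p_j^xp_j^{x'}]\big)^t\le v_0\ln\cosh(t\beta^2)+O(t2^{-k/2})\le\frac{v_0\beta^4t^2}2+O(t2^{-k/2}),$$
where $x$ and $x'$ are independent and uniform.

Each group size is binomial with mean $4rk/h$, so $\mathbb Et^2\le16r^2k^2/h^2+4rk/h$. Also $Jv_0\beta^4=\delta^2/100$. Summing over the groups and using (4),
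$$
\begin{aligned}
\mathrm{KL}(P_{\mathbf G}\|R^r)&\le\frac{\delta^2}{200}\Big(\frac{16r^2k^2}{h^2}+\frac{4rk}h\Big)+O(r\delta2^{-k/2})\\
&\le rk\delta\Big(\frac{0.08}{2000^3}+o(1)\Big)\le\frac{rk\delta}{1000}.
\end{aligned}
$$

Combining this with (10) and (12),
$$K_r-rC_{\mathcal A}\ge rk\delta\Big(\frac1{72}-\frac1{300}-\frac1{1000}\Big)\ge\frac{rk\delta}{200}.$$
Finally, $h\le2h_0$ gives
$$rk\delta=\frac{rJk^2}h\ge\frac1{4000}\min\{rk,\ (rJk^2)^{2/3}\}.$$
Since $k\ge m/100$ and $Jk\ge\ell/200$, the theorem follows after decreasing $c$ if necessary. ∎
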